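# The Sharp Mixing Threshold for Generalization of Conditional GANs on Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Deng, Chen and Parkes bounded the generalization gap of a decision-aware conditional GAN trained on $I$ overlapping blocks of a time series, assuming that its $\eta$-mixing coefficients $\beta(k)$ are summable. We determine the exact requirement. When all blocks are used, the rate $I^{-1/2}$ is guaranteed if and only if $\sum_k\beta(k)/\sqrt k<\infty$. Just beyond this threshold, the worst-case loss is exponential in the partial sums of the series, with upper and lower bounds that agree up to the constant in the exponent. The main tool is a Hoeffding inequality for non-summable $\eta$-mixing, which needs neither stationarity nor absolute regularity. Under the original assumptions, we also reduce the dependence on the block length from $K$ to the optimal $\sqrt K$.

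## 1 Introduction

A simulator for a time series is usually fitted to a single trajectory. The DAT-CGAN of [SDCP20] cuts the trajectory into overlapping blocks of length $K$ and compares real and synthetic blocks through the quantities on which a user bases decisions. Its guarantee has to account for both the overlap and the memory of the series.

The main theorem of [SDCP20] bounds the generalization gap, with probability $1-\delta$ and up to the scale of the discriminator, by an $\varepsilon$ of order
$$
(K+\Delta_\beta)\sqrt{\frac{p\log(pL/\varepsilon)+\log(M/\delta)}{I}},\qquad \Delta_\beta=\sum_{k\ge1}\beta(k).
$$
Here $p$ counts discriminator parameters, $L$ is a Lipschitz constant, and $M$ counts generators. The coefficient $\beta(k)$ bounds the effect of one observation on the law of the series from $k$ steps later onward. If $\beta(k)=k^{-\alpha}$ with $\alpha<1$, then $\Delta_\beta$ is infinite. Truncating the sum at the sample size gives a rate no better than $I^{1/2-\alpha}$. We show that the true rate is $I^{-1/2}$ for every $\alpha>1/2$.

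**Our Contributions.** We prove that $\sum_k\beta(k)/\sqrt k<\infty$ suffices for the independent-sample rate, with Gaussian tails and no logarithm of the sample size (Theorem 3.3). We prove that it is necessary for every nonincreasing $\beta$. For regularly decaying $\beta$, it is necessary even among stationary binary series (Theorem 3.4). For summable coefficients, we replace $K+\Delta_\beta$ by $\sqrt K+\Delta_\beta$ and show that neither term can be reduced. The upper bounds also hold uniformly over a parametric family of generators.

**Related Work.** Generalization in neural network distance was introduced for independent data by [AGL+17]. For time series, [HR20] analyze conditional Wasserstein GANs under absolute regularity at rate $k^{-\alpha}$ with $\alpha>1$, and [LM26] prove consistency of generative forecasts under polynomial absolute regularity. Section 4 gives a stationary series that our theorem covers and that is not absolutely regular.

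The closest concentration inequalities are those of [KR08], on which [SDCP20] rely, and of [CCKR07, KR17]. They apply to all Lipschitz functions, and pay a matrix norm of order $1+\sum_{k<T}\beta(k)$ for a series of length $T$. Recent bounds for chains with infinite memory assume summable influences in the transition kernel [AD26]. For sums, the inequality of [PUW07] covers stationary $\varphi$-mixing sequences with $\sum_k\varphi(k)/\sqrt k<\infty$. That series looks like ours, but $\varphi$ measures the effect of the entire past. Our assumption gives only $\varphi(k)\le\sum_{l\ge k}\beta(l)$, which says nothing when $\beta$ is not summable.

The proofs borrow dyadic variance recursions [Ibr75, Bra81], robust location functionals [Hub64], the stopping argument of [JN61], the contraction of Zolotarev's metric [Zol76, NR04], and the coupling of Langevin diffusions used in [FS97]. The bound for summable coefficients is a routine martingale argument. The new work concerns the non-summable case.

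## 2 Conditional Wasserstein GANs on Overlapping Blocks

Let $X_t=(r_t,x_t)$, $1\le t\le T$, where $r_t$ is the observation and $x_t$ is the conditioning vector. Fix start times $1\le t_1<\dots<t_I\le T-K$. We say that *all blocks are used* if $I=T-K$.

The real block after time $t$ is $R_t=(r_{t+1},\dots,r_{t+K})$. A generator $G$ produces the synthetic block $G(Z_t,x_t)$, where the noise blocks $Z_t$ are i.i.d. and independent of the series. Let $f$ be a decision-related quantity, such as a portfolio's utility or the raw data itself, and let $\{D_\theta:\theta\in\Theta\}$ be the discriminators. Block $t$ contributes
$$
h_{\theta,G}(t)=D_\theta\big(f(R_t,x_t),x_t\big)-D_\theta\big(f(G(Z_t,x_t),x_t),x_t\big)
$$
to the training objective. As in [SDCP20], we treat one quantity and one horizon. A union bound handles finitely many.

## 3 Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

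**Definition 3.1 (Generalization gap).** For a family $\mathcal G$ of generators, let
$$
\mathrm{Gap}=\sup_{G\in\mathcal G}\Big|\sup_{\theta}\frac1I\sum_{i=1}^I h_{\theta,G}(t_i)-\sup_{\theta}\frac1I\sum_{i=1}^I \mathbb E\,h_{\theta,G}(t_i)\Big|.
$$

The two inner suprema are the empirical and population neural network distances. When the blocks have a common law, this is the quantity bounded in [SDCP20].

*Question: for which mixing rates must the gap be of order $I^{-1/2}$?*

**Mixing condition framework.** Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and $X_i^j=(X_i,\dots,X_j)$. We assume that, almost surely,
$$
\mathrm{TV}\big(\mathcal P(X_j^T\mid X_1^i),\ \mathcal P(X_j^T\mid X_1^{i-1})\big)\le\beta(j-i)\qquad(1\le i<j\le T).\tag{1}
$$
The coefficient $\bar\eta_{ij}$ of [KR08, SDCP20] is the largest total variation distance between the laws of $X_j^T$ under two possible histories $X_1^i$ that differ only in $X_i$. Averaging over one of the two values shows that $\bar\eta_{ij}\le\beta(j-i)$ implies (1). All our examples satisfy this stronger condition.

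The left side of (1) is nonincreasing in $j$, so we take $\beta$ nonincreasing. Define
$$
\Delta=\sum_{k<T}\beta(k),\qquad \Lambda(\tau,T)=\sum_{\tau<k<T}\frac{\beta(k)}{\sqrt k}.
$$

**Assumptions and implications.** We keep the following assumptions from [SDCP20]. The quantity $f$ has norm at most $B_f$, and $\Theta$ lies in the unit ball of $\mathbb R^p$. Each $D_\theta$ is $\tilde L$-Lipschitz in its input and $L$-Lipschitz in $\theta$. Hence $|h_{\theta,G}|\le B:=2\tilde LB_f$.

The family $\mathcal G$ is fixed in advance and is of one of two kinds, with complexity $\mathfrak c$ as follows.

- It has $M$ members. Then $\mathfrak c=p\log(2+L/B)+\log M$.
- It is indexed by $\eta$ in a subset of the unit ball of $\mathbb R^q$, and $\eta\mapsto f(G_\eta(z,x),x)$ is $L'$-Lipschitz for all $z,x$. Then $\mathfrak c=p\log(2+L/B)+q\log(2+\tilde LL'/B)$.

The second kind covers every iterate of a training procedure, even when the iterates depend on the same trajectory. All proofs are in the Appendix.

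**Lemma 3.2 (Hoeffding inequality).** *There is an absolute constant $c_0>0$ with the following property. Assume (1), and let $\Gamma$ be either of these numbers:*

*(a) $\Gamma=\sqrt K+\Delta$;*

*(b) $\Gamma=\sqrt{\tau T/I}\;e^{C\Lambda(\tau,T)}$, where $\tau\ge K$ is an integer such that $\beta(k)\le c_0/\sqrt k$ for $\tau<k<T$.*

*If $S=\sum_{i=1}^I g_i(X_{t_i}^{t_i+K},Z_{t_i})$ with measurable $|g_i|\le1$, then for all $u\ge1$,*
$$
\mathbb P\big(|S-\mathbb ES|>C\Gamma\sqrt{Iu}\big)\le3e^{-u}.
$$

**Theorem 3.3.** *Under the assumptions above, for either choice of $\Gamma$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{Gap}\le CB\,\Gamma\sqrt{\frac{\mathfrak c+\log(1/\delta)}{I}}.
$$

For lower bounds we use the *test model*. It has $K=1$, $x_t=0$, $f=r_{t+1}\in[-1,1]$, discriminators $D_\theta(y,x)=\theta y$ with $|\theta|\le1$, and the single generator $G=0$. All blocks are used. For a centered series, its gap is $|r_2+\dots+r_T|/I$.

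**Theorem 3.4.** *Let $\beta$ be nonincreasing.*

*(i) Suppose $\beta(k)\le k^{-1/2}$ for all $k$. There is a series satisfying (1), with every $r_t$ uniform on $[-1,1]$, such that in the test model*
$$
\mathbb P\Big(\mathrm{Gap}\ge c\,e^{c\Lambda(0,T)}/\sqrt I\Big)\ge c\qquad\text{for all }T\ge4.
$$

*(ii) Suppose $\sum_k\beta(k)/\sqrt k=\infty$ and $\inf_k\beta(2k)/\beta(k)>0$. There is a strictly stationary, centered, $\pm1$-valued series satisfying (1) such that $\sqrt I\,\mathrm{Gap}\to\infty$ in probability in the test model.*

**Corollary 3.5 (Exact threshold).** *Let $\beta$ be nonincreasing, and let all blocks be used. Then $\sqrt I\,\mathrm{Gap}$ is bounded in probability as $T\to\infty$, for every fixed model and series satisfying the assumptions, if and only if*
$$
\sum_{k\ge1}\frac{\beta(k)}{\sqrt k}<\infty .
$$
*In that case Theorem 3.3 holds for $T\ge2K$ with $\Gamma=C\sqrt{K+\tau_\beta}$, where $\tau_\beta$ depends only on $\beta$.*

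The two theorems also describe the divergent side. If $\beta(k)\le c_0/\sqrt k$, the worst-case gap lies, up to constant factors, between $e^{c\Lambda(0,T)}I^{-1/2}$ and $e^{C\Lambda(0,T)}I^{-1/2}$. For $\beta(k)=a/\sqrt k$ with $a\le c_0$, these are $I^{-1/2+ca}$ and $I^{-1/2+Ca}$.

## 4 Examples

**A series that is not absolutely regular.** Fix $1/2<\alpha\le1$. Let $(\xi_t)_{t\in\mathbb Z}$ be independent fair signs. Independently, let $N_t$ be i.i.d. positive integers with $\mathbb P(N_t\ge k)=k^{-\alpha}$. Put $r_t=(\xi_t,1/N_t,\xi_{t-N_t})$.

Under two histories that differ only in $r_i$, the sign sequences can be coupled to differ at no more than three indices, all at most $i$. The series from time $i+k$ onward reads any one such index with probability at most $k^{-\alpha}$. Thus (1) holds with $\beta(k)=3k^{-\alpha}$, and the gap is $O(I^{-1/2})$ in probability.

By the Borel–Cantelli lemmas, $(r_t)_{t\ge k}$ reveals infinitely many distinct $\xi_s$ with $s\le0$. The joint law of past and future is therefore singular to the product law. The absolute regularity and $\varphi$-mixing coefficients equal $1$ at every lag.

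**The term $\sqrt K$ is needed.** In the test model, take instead block length $K$, independent fair signs $r_t$, and $f=\operatorname{sign}(r_{t+1}+\dots+r_{t+K})$. Each summand has covariance $\mathbb E|r_1+\dots+r_K|/K\ge c/\sqrt K$ with every sign in its block. By Bessel's inequality, the sum has variance at least $cK(I-K)$. The central limit theorem for $K$-dependent sequences gives $\sqrt I\,\mathrm{Gap}\Rightarrow|N(0,v)|$ with $v\ge cK$.

**The term $\Delta$ is needed.** Let $W_t$ be a simple random walk restarted from $0$ every $m$ steps, and use $r_t=W_t/(1+|W_t|)$ in the test model. Changing one step shifts the walk by $2$. After $k$ more steps, the resulting total variation distance is the largest atom of a $k$-step walk, which is at most $k^{-1/2}$. Hence (1) holds with $\beta(k)=k^{-1/2}\mathbf 1_{k<m}$, and $\Delta\le2\sqrt m$.

By Donsker's theorem, $m^{-1}\sum_{t\le m}r_t$ converges in law to $\int_0^1\operatorname{sign}(\mathsf B_s)\,ds$, where $\mathsf B$ is Brownian motion. For large $m$, the independent epoch sums therefore have variance at least $cm^2$. So $\sqrt I\,\mathrm{Gap}\Rightarrow|N(0,v)|$ with $v\ge c\Delta^2$.

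Without restarts, $\beta(k)=k^{-1/2}$ and the gap does not tend to zero. In contrast, Theorem 3.3 gives the rate $I^{-1/2+o(1)}$ whenever $\beta(k)=o(k^{-1/2})$.

## 5 Conclusion

The series $\sum_k\beta(k)/\sqrt k$ decides whether a conditional GAN trained on all overlapping blocks is guaranteed the independent-sample rate. Its partial sums govern the loss just beyond the threshold. We have not determined the best constant in the exponent, whether the factor $T/I$ is needed for sparse start times, or whether the stationary lower bound holds without its doubling condition.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 3.2(a)

Index each summand by the time at which its block ends. That is, put $Y_{t_i+K}=g_i(X_{t_i}^{t_i+K},Z_{t_i})$, and $Y_t=0$ at all other times. Let $\mathcal F_t$ be generated by the $X_s$ with $s\le t$ and the $Z_s$ with $s\le t-K$, and let $\mathcal F_t=\mathcal F_T$ for $t>T$. A subscript $t$ on $\mathbb E$, $\operatorname{Var}$, $\operatorname{Cov}$ or the standard deviation $\operatorname{sd}$ means conditioning on $\mathcal F_t$. We may set $\beta(k)=0$ for $k\ge T$.

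Let $U$ be a function of $(Y_t)_{t\ge i+k}$, where $k>K$. Integrating out the independent noise in (1) gives
$$
\mathrm{TV}\big(\mathcal P(U\mid\mathcal F_i),\mathcal P(U\mid\mathcal F_{i-1})\big)\le\beta(k-K).\tag{2}
$$

Summing over the end times, write
$$
S-\mathbb ES=\sum_t(Y_t-\mathbb E_{t-K-1}Y_t)+\sum_t(\mathbb E_{t-K-1}Y_t-\mathbb EY_t).
$$
In the first sum, each residue class modulo $K+1$ is a martingale difference sequence bounded by $2$. If the classes have sizes $I_0,\dots,I_K$, Azuma's inequality bounds the sub-Gaussian norm of this sum by $C\sum_l\sqrt{I_l}\le C\sqrt{KI}$.

The second sum is a martingale whose $i$th difference is $\sum_{t>i+K}(\mathbb E_i-\mathbb E_{i-1})Y_t$. By (2), this has absolute value at most $2\sum_{l:\,t_l>i}\beta(t_l-i)$. By Young's convolution inequality, the squares of these bounds sum to at most $4\Delta^2I$. Azuma's inequality finishes the proof. ∎

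### A.2 Proof of Lemma 3.2(b)

We first bound all conditional variances by induction over dyadic scales, and then derive Gaussian tails.

Take $c_0\le1/20$ and write $\Lambda=\Lambda(\tau,T)$. For $j\ge0$ set
$$
m_j=2^{j+2}\tau,\qquad \gamma_j=\beta(m_j/2),\qquad b_j=\sqrt{m_j}\,\gamma_j .
$$
The bound in (2) is at most $\gamma_j$ when $k\ge m_j$. Monotonicity gives $b_j\le3\sum_{m_j/4<k\le m_j/2}\beta(k)/\sqrt k$. Hence
$$
\gamma_j\le c_0,\qquad b_j\le\sqrt2\,c_0,\qquad \sum_jb_j\le3\Lambda.\tag{3}
$$

For an integer interval $J$, let $S_J=\sum_{t\in J}Y_t$. For a law $P$ on $\mathbb R$, let $N_P$ be the normal law with the same mean and variance. Their Zolotarev distance is
$$
\zeta(P)=\sup\Big\{\Big|\int h\,dP-\int h\,dN_P\Big|:\ h\in C^3,\ |h'''|\le1\Big\}.
$$
Let $v_j$ and $\zeta_j$ be the essential suprema of $\operatorname{Var}_sS_J$ and $\zeta(\mathcal P(S_J\mid\mathcal F_s))$, taken over all $s\ge0$ and all intervals $J\subset[1,s+m_j]$. Put
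$$
\sigma_0=m_0,\qquad \sigma_{j+1}=\max\{\sqrt2\,\sigma_j,\sqrt{v_{j+1}}\},\qquad \bar\zeta_j=\zeta_j/\sigma_j^3 .
$$
Then $v_j\le\sigma_j^2$ for all $j$.

**Lemma A.1.** *Let $U$ be bounded, with $\operatorname{Var}_iU\le\sigma^2$ for $a\le i\le s$. Suppose that its conditional laws at consecutive times in this range are within $\gamma$ in total variation, where $\gamma\le1/20$ and $(s-a)\gamma^2\le1$. Then*
$$
\mathbb E_sU-\mathbb E_aU=\sum_{a<i\le s}\xi_i+R,
$$
*where the $\xi_i$ are martingale differences, $|\xi_i|\le10\sigma\gamma$, and $|R|\le C_1\sigma$ for an absolute $C_1\ge1$.*

*Proof.* Scale so that $\sigma=1$. Put $\mu_i=\mathbb E_iU$ and $\Phi_i(x)=\mathbb E_i\arctan(U-x)$. Since $|\arctan''|\le2/3$, we have $|\Phi_i''|\le2/3$ and $|\Phi_i(\mu_i)|\le1/3$. By Jensen's inequality,
$$
-\Phi_i'(x)=\mathbb E_i\frac1{1+(U-x)^2}\ge\frac1{2+(x-\mu_i)^2}.
$$
Thus $\Phi_i$ has a unique zero $H_i$, and $|H_i-\mu_i|\le1$. Also $|\Phi_i(x)|\ge1/6$ when $|x-\mu_i|\ge2$.

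The total variation bound gives $|\Phi_i-\Phi_{i-1}|\le\pi\gamma<1/6$ and $|\Phi_i'-\Phi_{i-1}'|\le\gamma$. So $H_{i-1}$ lies within $2$ of $\mu_i$. On that interval $-\Phi_i'\ge1/6$, whence $|H_i-H_{i-1}|\le6\pi\gamma$. Taylor's formula now gives
$$
0=\Phi_i(H_{i-1})+\Phi_{i-1}'(H_{i-1})(H_i-H_{i-1})+O(\gamma^2).
$$
Set $\xi_i=-\Phi_i(H_{i-1})/\Phi_{i-1}'(H_{i-1})$. The denominator is $\mathcal F_{i-1}$-measurable and has modulus at least $1/3$. The numerator has conditional mean $-\Phi_{i-1}(H_{i-1})=0$. Hence $\xi_i$ is a martingale difference, $|\xi_i|\le3\pi\gamma$, and $H_i-H_{i-1}=\xi_i+O(\gamma^2)$. Sum over $i$, and use $|H_i-\mu_i|\le1$ at the two ends. ∎

**Lemma A.2.** *If $J\subset[1,s+m_j]$, then $\mathbb E_s\exp(c|S_J-\mathbb E_sS_J|/\sigma_j)\le2$. In particular, the conditional fourth central moment is at most $C\sigma_j^4$, and $\bar\zeta_j\le C$.*

*Proof.* Consider the increment of the martingale $\mathbb E_iS_J$ at a time $i>s$. Terms before $i$ contribute nothing, and terms in $[i,i+m_0)$ contribute at most $2m_0\le2\sigma_j$. The remaining terms contribute at most $C\sigma_j$, by Lemma A.1 with one step and $\gamma=\gamma_0$.

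From any stopping time that is at least $s$, the remaining conditional variance is at most $\sigma_j^2$. By Doob's inequality, the martingale then moves by $2\sigma_j$ with conditional probability at most $1/4$. The overshoot is at most $C\sigma_j$. Iterating shows that $|S_J-\mathbb E_sS_J|>l(C+2)\sigma_j$ has conditional probability at most $4^{-l}$. This gives the moment bounds. The bound on $\bar\zeta_j$ follows by expanding $h$ to second order at the mean. ∎

The next step uses approximate normality to read the conditional mean and variance off one bounded test function. Truncation would lose a logarithm of $b_j$ and miss the exact threshold.

**Lemma A.3.** *Let $0<\lambda\le1/(2C_1)$, $a\le s$, and $J\subset[s+m_j,\,a+m_{j+2}]$. Then*
$$
\frac{\operatorname{sd}_a(\mathbb E_sS_J)}{\sigma_{j+2}}+\frac{\operatorname{sd}_a(\operatorname{Var}_sS_J)}{\sigma_{j+2}^2}\le e_j:=C_2\big(\lambda^{-2}b_j+\lambda\bar\zeta_{j+2}\big),
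$$
*where $C_2$ is absolute.*

*Proof.* We may assume that $J$ is nonempty, so $s-a\le3m_j$. Let $\|\cdot\|$ be the conditional $L^2$ norm given $\mathcal F_a$. Put
$$
U=(S_J-\mathbb E_aS_J)/\sigma_{j+2},\qquad \mu=\mathbb E_sU,\qquad V=\operatorname{Var}_sU\in[0,1].
$$
The martingale $\chi_i=\mathbb E_ie^{\mathrm i\lambda U}$ has increments of modulus at most $2\gamma_j$ for $a<i\le s$. So $\|\chi_s-\chi_a\|\le4b_j$. Testing $\zeta$ with all translates of $\cos\lambda x$ gives $|\chi_s-e^{\mathrm i\lambda\mu-\lambda^2V/2}|\le\lambda^3\bar\zeta_{j+2}$. Therefore
$$
\|e^{\mathrm i\lambda\mu-\lambda^2V/2}-\chi_a\|\le\epsilon:=4b_j+\lambda^3\bar\zeta_{j+2}.
$$
Taking moduli gives $\|e^{-\lambda^2V/2}-|\chi_a|\|\le\epsilon$. The derivative of $v\mapsto e^{-\lambda^2v/2}$ has modulus at least $\lambda^2/4$ on $[0,1]$. Hence $\operatorname{sd}_aV\le4\epsilon/\lambda^2$.

Next, $\operatorname{Re}\chi_a\ge1-\lambda^2/2\ge1/2$. Let $\vartheta=\arg\chi_a\in(-\pi/2,\pi/2)$. The two preceding norm bounds give $\|e^{\mathrm i\lambda\mu}-e^{\mathrm i\vartheta}\|\le4\epsilon$. On the event $|\mu|\le1/\lambda$ we have $|\lambda\mu-\vartheta|\le\pi$, so
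$$
|\mu-\vartheta/\lambda|\le\frac{\pi}{2\lambda}|e^{\mathrm i\lambda\mu}-e^{\mathrm i\vartheta}|.
$$
For the other event, Lemma A.1 gives $\mu=N+R$ with $\|N\|\le10\sqrt3\,b_j$ and $|R|\le C_1$. If $|\mu|>1/\lambda\ge2C_1$, then $|\mu-\vartheta/\lambda|\le3|\mu|\le6|N|$. Combining the two events gives $\operatorname{sd}_a\mu\le2\pi\epsilon/\lambda+Cb_j$. ∎

We now pass to adjacent intervals. Let $\rho_j$ and $\omega_j$ be the essential suprema of $\operatorname{sd}_a(\mathbb E_sS_J)$ and $\operatorname{sd}_a(\operatorname{Var}_sS_J)$, taken over $0\le a\le s\le a+m_j$ and intervals $J\subset(s,s+m_j]$. Note that $\rho_j\le\sigma_{j+1}$, $\rho_0\le\sigma_0$ and $\omega_0\le\sigma_0^2$.

**Lemma A.4.** *For every $j\ge0$,*
$$
\rho_{j+1}\le\rho_j+2\sigma_{j+2}e_j,\tag{4}
$$
$$
\omega_{j+1}\le\omega_j+2\sigma_{j+2}^2e_j+3\sigma_{j+1}\rho_j,\tag{5}
$$
$$
\sigma_{j+1}\le\sqrt2\,\sigma_j+\rho_j,\tag{6}
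$$
$$
\zeta_{j+1}\le2\zeta_j+C(\sigma_{j+1}^2\rho_j+\sigma_{j+1}\omega_j).\tag{7}
$$

*Proof.* Write $m=m_j$. Terms up to time $s$ are $\mathcal F_s$-measurable, so in all four claims we may take $J\subset(s,s+2m]$. Split $S_J=S'+S''$, where $S'$ contains the terms up to time $s+m$. For $a\le s\le a+2m$, put $a'=\max\{a,s-m\}$.

For (4), write
$$
(\mathbb E_s-\mathbb E_a)S_J=(\mathbb E_s-\mathbb E_{a'})S'+(\mathbb E_{a'}-\mathbb E_a)S'+(\mathbb E_s-\mathbb E_a)S''.
$$
Given $\mathcal F_a$, the first term has $L^2$ norm at most $\rho_j$. The second is zero if $a'=a$, and otherwise falls under Lemma A.3. The third also falls under Lemma A.3.

For (5), let $W=\operatorname{Var}_sS'$. The law of total variance gives
$$
\operatorname{Var}_sS_J=(W-\mathbb E_{a'}W)+\operatorname{Var}_{a'}S'+\operatorname{Var}_sS''-\operatorname{Var}_{a'}(\mathbb E_sS')+2\operatorname{Cov}_s(S',\mathbb E_{s+m}S'').
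$$
Apply $\operatorname{sd}_a$. The first term contributes at most $\omega_j$. The next two contribute at most $\sigma_{j+2}^2e_j$ each, as before. The last two are bounded in absolute value by $\rho_j^2$ and $2\sigma_j\rho_j$.

For the remaining claims, put
$$
U=S'-\mathbb E_sS',\quad \mu=(\mathbb E_{s+m}-\mathbb E_s)S'',\quad V=\operatorname{Var}_{s+m}S'',\quad \bar V=\mathbb E_sV.
$$
Then $\operatorname{Var}_sS_J=\bar V+\operatorname{Var}_s(U+\mu)\le\sigma_j^2+(\sigma_j+\rho_j)^2$, which gives (6).

For (7), write $\sigma=\sigma_{j+1}$ and let $|h'''|\le1$. Subtracting a quadratic does not affect the difference that defines $\zeta$, so assume $h'(0)=h''(0)=0$. Let $H(x,v)=\mathbb Eh(x+\sqrt v\,N)$ with $N$ standard normal. Then
$$
|\partial_xH|\le\tfrac12(x^2+v),\qquad |\partial_vH|\le\tfrac12(|x|+\sqrt v),\qquad |\partial_x^3H|\le1 .
$$
Starting from $\mathbb E_sh(S_J-\mathbb E_sS_J)$, make five successive replacements.

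1. Pass to $\mathbb E_sH(U+\mu,V)$. Conditioning on $\mathcal F_{s+m}$ shows that the error is at most $\zeta_j$.
2. Pass to $\mathbb E_sH(U,V)$. The error is at most $\mathbb E_s\big[|\mu|((|U|+|\mu|)^2+V)\big]\le C\sigma^2\rho_j$. This uses Cauchy–Schwarz and the fourth moments from Lemma A.2, with Jensen's inequality for $\mu$.
3. Pass to $\mathbb E_sH(U,\bar V)$. The error is at most $\mathbb E_s\big[|V-\bar V|(|U|+\sigma)\big]\le2\sigma\omega_j$.
4. Pass to $H(0,\operatorname{Var}_sU+\bar V)$. The error is at most $\zeta_j$.
5. Pass to $H(0,\operatorname{Var}_sS_J)$. The two variances differ by at most $3\sigma\rho_j$, so the error is at most $C\sigma^2\rho_j$.

Adding the errors proves (7). ∎

**Lemma A.5.** *If $c_0$ is small enough, then $\sigma_j\le A\sqrt{m_j}$ for all $j$, where $A=C\sqrt\tau\,e^{C\Lambda}$.*

*Proof.* Put $\bar\rho_j=\rho_j/\sigma_{j+1}$ and $\bar\omega_j=\omega_j/\sigma_{j+1}^2$. Since $\sigma_{j+1}\ge\sqrt2\sigma_j$, inequalities (4), (5) and (7) give
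$$
\bar\rho_{j+1}\le\frac{\bar\rho_j}{\sqrt2}+2e_j,\qquad
\bar\omega_{j+1}\le\frac{\bar\omega_j}2+2e_j+\frac32\bar\rho_j,\qquad
\bar\zeta_{j+1}\le\frac{\bar\zeta_j}{\sqrt2}+C(\bar\rho_j+\bar\omega_j).
$$
The initial values are bounded by absolute constants. Let $E_l=\sum_{j\le l}e_j$, which is finite. Summing the three recursions in order yields
$$
\sum_{j\le l+1}(\bar\rho_j+\bar\omega_j)+\sum_{j\le l+2}\bar\zeta_j\le C(1+E_l).
$$
By the definition of $e_j$ and (3),
$$
E_l\le3C_2\lambda^{-2}\Lambda+C_3\lambda(1+E_l).
$$
None of the constants so far depends on $\lambda$ or on $c_0\le1/20$. Fix an absolute $\lambda\le1/(2C_1)$ such that $C_3\lambda\le1/2$ and $C_2\lambda\bar\zeta_j\le1/40$ for all $j$. Lemma A.2 permits this. Then fix $c_0$ so small that (3) gives $e_j\le1/20$ for all $j$.

It follows that $E_l\le C(1+\Lambda)$ for every $l$, and so $\sum_j\bar\rho_j\le C(1+\Lambda)$. Also $\bar\rho_0\le1/\sqrt2$, and the first recursion preserves this bound. Hence (6) gives
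$$
\sigma_{j+1}\le\frac{\sqrt2\,\sigma_j}{1-\bar\rho_j}\le\sqrt2\,\sigma_je^{2\bar\rho_j}.
$$
Multiply over $j$, and use $2^{j/2}\sigma_0=2\sqrt{\tau m_j}$. ∎

**From variances to tails.** Fix $u\ge1$. If $T/u<m_0$, then $|S-\mathbb ES|\le2T\le4\sqrt{\tau Tu}$ and we are done. Otherwise choose $l$ with $m_l\le T/u<2m_l$.

Let $n_j(i)=(\lceil i/m_j\rceil+1)m_j$. In the $i$th term of $S-\mathbb ES=\sum_i(\mathbb E_i-\mathbb E_{i-1})S$, substitute
$$
S=S_{[1,n_l(i)]}+\sum_{j\ge l}S_{(n_j(i),\,n_{j+1}(i)]}.
$$
If $a$ is a multiple of $m_j$, both $n_j$ and $n_{j+1}$ are constant on $(a,a+m_j]$. There $n_j=a+2m_j<n_{j+1}\le a+4m_j$.

*The terms of the series.* At scale $j\ge l$, the sum over $i\in(a,a+m_j]$ telescopes to $(\mathbb E_{a+m_j}-\mathbb E_a)S_J$, with $J\subset(a+2m_j,a+4m_j]$. It vanishes unless $a+2m_j<T$, so at most $T/m_j$ blocks contribute. Apply Lemma A.1 to each, with $\sigma=2A\sqrt{m_j}$ and $\gamma=\gamma_j$. This gives martingale differences bounded by $20Ab_j$ and a remainder bounded by $CA\sqrt{m_j}$.

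The remainders total at most
$$
CAT\sum_{j\ge l}m_j^{-1/2}\le CA\sqrt{Tu}.
$$
Adding the martingale differences over scales gives one martingale of length $T$, with differences at most $60A\Lambda$. By Azuma's inequality, its absolute value is at most $CA\Lambda\sqrt{Tu}$ except with probability $2e^{-u}$.

*The first term.* It contributes $\sum_aW_a$, where
$$
W_a=(\mathbb E_{a+m_l}-\mathbb E_a)S_{[1,a+2m_l]}
$$
and $a$ runs over the at most $3u$ multiples of $m_l$ in $[0,T)$. Lemma A.2 and Jensen's inequality give $\mathbb E_a\exp(c|W_a|/\sigma_{l+1})\le2$. Successive conditioning gives $\mathbb E\exp(c\sum_a|W_a|/\sigma_{l+1})\le2^{3u}$. So, except with probability $e^{-u}$,
$$
\sum_a|W_a|\le Cu\,\sigma_{l+1}\le CA\sqrt{Tu}.
$$

Altogether, $|S-\mathbb ES|\le CA(1+\Lambda)\sqrt{Tu}$ except with probability $3e^{-u}$. Since $1+\Lambda\le e^\Lambda$, this proves Lemma 3.2(b). ∎

### A.3 Proof of Theorem 3.3

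Let $\mathcal H$ consist of the functions $h_{\theta,G}$ and the zero function. Put $\nu(h)=I^{-1}\sum_i(h(t_i)-\mathbb Eh(t_i))$, so that $\mathrm{Gap}\le\sup_{\mathcal H}|\nu|$. By Lemma 3.2, the sub-Gaussian norm of $\nu(h)-\nu(h')$ is at most $\varkappa\|h-h'\|_\infty$, where $\varkappa=C\Gamma/\sqrt I$.

For a process with such increments, Dudley's inequality [Ver18, Theorem 8.1.6] states that, with probability at least $1-2e^{-u}$,
$$
\sup_{h,h'}|\nu(h)-\nu(h')|\le C\varkappa\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt u\,\operatorname{diam}\mathcal H\Big).
$$
Here the covering number $\mathcal N$ and the diameter refer to $\|\cdot\|_\infty$.

The diameter is at most $2B$, and $\mathcal N(\epsilon)=1$ for $\epsilon\ge B$. Nets of the parameter sets give $\mathcal N(\epsilon)\le1+(1+8L/\epsilon)^pM$. For a parametric family, $M$ is replaced by $(1+4\tilde LL'/\epsilon)^q$. In either case the integral is at most $CB\sqrt{\mathfrak c}$. Take $h'=0$ and $u=\log(2/\delta)$. ∎

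### A.4 Proof of Theorem 3.4

Replacing $\beta(k)$ by $\min\{\beta(k),k^{-1/2}\}$ preserves the doubling condition. By Cauchy condensation, it also preserves the divergence of $\sum_k\beta(k)/\sqrt k$. So assume $\beta(k)\le k^{-1/2}$ in both parts.

For $j\ge0$, let $w_j=\beta(2^{j+1})-\beta(2^{j+2})\in[0,2^{-j/2}]$. Let $T\ge4$, and let $n$ be the largest integer with $2^n\le T/4$. Group $\Lambda(0,T)$ dyadically and substitute $\beta(2^{j+1})=\sum_{l=j}^nw_l+\beta(2^{n+2})$. This gives
$$
\Lambda(0,T)\le C+C\sum_{j\le n}2^{j/2}\beta(2^{j+1})\le C+C\sum_{j\le n}2^{j/2}w_j.\tag{8}
$$

**Part (i): construction.** Let $a_j=c_12^{j/2}w_j\le c_1$, where $c_1\le1/10$ is a small absolute constant. Define
$$
P_j(z)=2^{-j}\sum_{l=1}^{2^j}z^l,\qquad \Psi(z)=\prod_{j\ge0}(1+a_jP_j(z))=\sum_{k\ge0}\psi_kz^k .
$$
The product converges for $|z|<1$, with $\psi_0=1$ and $\psi_k\ge0$. Norms of power series refer to their coefficients. Thus $\|P_j\|_1=1$ and $\|P_j\|_2=2^{-j/2}$. Telescoping the product gives $\|\Psi-1\|_2\le\sum_jc_12^{-j/2}e^{c_1j}\le C$.

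Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. with density $\phi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $V_t=\sum_{s=1}^t\psi_{t-s}\varepsilon_s$, with distribution function $F_t$ and density $\phi_t\le1$. Set $r_t=2F_t(V_t)-1$. Each $r_t$ is uniform on $[-1,1]$. Since $F_t$ is strictly increasing on the support of $V_t$, the histories $r_1^i$ and $\varepsilon_1^i$ determine each other.

**Part (i): mixing.** Fix a lag $k$, choose $j_0$ with $2^{j_0}\le k<2^{j_0+1}$, and let
$$
u(z)=1-\prod_{j\ge j_0}(1+a_jP_j)^{-1}=\sum_{j\ge j_0}a_jP_j\prod_{l=j_0}^j(1+a_lP_l)^{-1}.
$$
Then $u_0=0$, and $\Psi-\Psi u$ is a polynomial of degree less than $k$. So adding $y$ to $\varepsilon_i$ has the same effect on $(V_t)_{t\ge i+k}$ as adding $yu_l$ to $\varepsilon_{i+l}$ for every $l\ge1$.

The derivative of $\sqrt\phi$ has $L^2$ norm $\pi/2$, and squared Hellinger distance is subadditive over products. Shifting the innovations by $yu$ therefore changes their law by at most $(\pi/2)|y|\|u\|_2$ in total variation. Since $|y|\le2$,
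$$
\bar\eta_{i,i+k}\le\pi\|u\|_2\le\pi c_1\sum_{j\ge j_0}w_j\exp\Big(2\sum_{l=j_0}^ja_l\Big).
$$
Let $\beta_*=\sum_{j\ge j_0}w_j=\beta(2^{j_0+1})\le\beta(k)$. If $\beta_*=0$, the right side vanishes. Otherwise, let $j_1$ be the first index with $2^{j_1/2}\beta_*>1$.

- For $j<j_1$, the inner sum is at most $c_12^{j/2}\beta_*\le c_1$.
- For $j\ge j_1$, it is at most $c_1(j-j_1+2)$, and $w_j\le\beta_*2^{-(j-j_1)/2}$.

As $e^{2c_1}<1.23<\sqrt2$, we obtain $\bar\eta_{i,i+k}\le Cc_1\beta_*$. This is at most $\beta(k)$ for small $c_1$.

**Part (i): the gap.** Let $\Pi=\prod_{j\le n}(1+a_j)$. By (8), $\Pi\ge ce^{c\Lambda(0,T)}$. The corresponding partial product of $\Psi$ has degree less than $T/2$. Also $P_j(e^{-1/T})\le\min\{1,T2^{-j}\}$. Hence
$$
\Pi\le\sum_{k\le T/2}\psi_k\le\sum_{k\le T}\psi_k\le e\,\Psi(e^{-1/T})\le C\Pi.\tag{9}
$$
Let $\kappa(x)=\phi(x)^{-1}\int_x^1y\phi(y)\,dy$, which is positive on $(-1,1)$. For $s\le t$, integration by parts gives
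$$
\mathbb E[r_t\varepsilon_s]=2\psi_{t-s}\,\mathbb E[\kappa(\varepsilon_s)\phi_t(V_t)]\ge c\,\psi_{t-s}.
$$
To justify the inequality, note that $\kappa(\varepsilon_s)\ge c$ with probability at least $1/2$. Also $\operatorname{Var}V_t\le C$, so $\mathbb P(\phi_t(V_t)<\epsilon)\le2R\epsilon+C/R^2\le1/4$ for suitable absolute $R$ and $\epsilon$.

Let $S=r_2+\dots+r_T$. By (9), $\mathbb E[S\varepsilon_s]\ge c\Pi$ for $2\le s\le T/2$. Bessel's inequality gives $\mathbb ES^2\ge cT\Pi^2$. Again by (9), changing one innovation changes $S$ by at most $C\Pi$. McDiarmid's inequality then gives $\mathbb ES^4\le CT^2\Pi^4$. By the Paley–Zygmund inequality, $|S|\ge c\Pi\sqrt T$ with probability at least $c$. This proves (i).

**Part (ii): construction.** Suppose $\beta(2k)\ge d\,\beta(k)$ with $d>0$. Let $(g_t)$ be a centered stationary Gaussian sequence with covariance
$$
\varrho(k)=c_2\sum_{j\ge0}w_j2^{-j/2}e^{-|k|/2^j}.
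$$
Given $g$, draw independent signs with $\mathbb P(r_t=\pm1\mid g)=e^{\pm g_t}/(2\cosh g_t)$. This series is stationary and centered.

By Minkowski's inequality, $(\sum_{l\ge k}\varrho(l)^2)^{1/2}\le2c_2\sum_jw_je^{-k/2^j}$. The terms with $2^j\ge k$ sum to at most $\beta(k)$. For each $l\ge1$, the term with $2^{l-1}<k/2^j\le2^l$ is at most $d^{-l}e^{-2^{l-1}}\beta(k)$. So for $c_2$ small in terms of $d$,
$$
\sum_{l\ge k}\varrho(l)^2\le\beta(k)^2.\tag{10}
$$

**Part (ii): mixing.** Let $\Sigma$ be the covariance matrix of $g_1^T$, and let $Q=\Sigma^{-1}$. We claim that $Q$ has nonpositive off-diagonal entries. Since $\Sigma$ is positive definite, it suffices by continuity to treat the case of finitely many nonzero $w_j$.

In the variable $x=2-2\cos\omega$, the spectral density is then $F(x)=\sum_ju_j/(x+y_j)$, with $u_j,y_j>0$. It has one simple zero between each pair of consecutive poles, and $F'<0$ there. Thus
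$$
\frac1{F(x)}=\alpha x+\alpha'-\sum_l\frac{u_l'}{x+y_l'},\qquad \alpha,u_l',y_l'>0 .
$$
For $y>0$, the function $1/(x+y)$ is a positive multiple of a Poisson kernel and has positive Fourier coefficients. So the precision operator $\tilde Q$ of the whole sequence, acting on $\ell^2(\mathbb Z)$, has nonpositive off-diagonal entries. It is bounded and bounded below.

With $N=[1,T]$ and $O=\mathbb Z\setminus N$, we have $Q=\tilde Q_{NN}-\tilde Q_{NO}\tilde Q_{OO}^{-1}\tilde Q_{ON}$. The Neumann series in $\mathrm{Id}-\tilde Q_{OO}/\|\tilde Q\|$ shows that $\tilde Q_{OO}^{-1}$ has nonnegative entries. The claim follows.

Given $r_1^i$, the law of $g_1^T$ is strongly log-concave. It is the limit law of the Langevin diffusion with drift $-Qg+\sum_{s\le i}(r_s-\tanh g_s)\mathbf e_s$ and noise $\sqrt2\,d\mathsf B$. Run this diffusion for $r_i=1$ and for $r_i=-1$, with the same earlier signs, starting point and Brownian motion. The difference $D$ satisfies
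$$
\dot D=-(Q+W)D+2\mathbf e_i,\qquad D(0)=0,
$$
where $W$ is a time-dependent diagonal matrix with entries in $[0,1]$.

A linear system with nonnegative off-diagonal coefficients and nonnegative forcing preserves the nonnegative orthant. Hence $D\ge0$. The vector $D^*=2\Sigma\mathbf e_i-D$ starts nonnegative and satisfies $\dot D^*=-QD^*+WD$, so it also stays nonnegative. Therefore coordinate $t$ of $D$ always lies in $[0,2\varrho(t-i)]$.

Since $(\log\cosh)''\le1$, the laws of $r_{i+k}^T$ under the two coupled fields have Kullback–Leibler divergence at most $\frac12\sum_{t\ge i+k}D_t^2$. By Pinsker's inequality and (10), they are within $\beta(k)$ in total variation. The probability of any event is a bounded continuous function of the field, so we may let the diffusion time tend to infinity. This gives $\bar\eta_{i,i+k}\le\beta(k)$.

**Part (ii): the gap.** Write $\tanh g_t=bg_t+R(g_t)$, where $b>0$ and $R(g_t)$ is orthogonal to $1$ and $g_t$. The Hermite expansion gives
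$$
|\operatorname{Cov}(R(g_0),R(g_k))|\le(\varrho(k)/\varrho(0))^2\operatorname{Var}R(g_0),
$$
which is summable by (10). The variables $r_t-\tanh g_t$ are bounded, centered and uncorrelated. Hence
$$
\sum_{t=2}^Tr_t=b\sum_{t=2}^Tg_t+O_{\mathbb P}(\sqrt T).
$$
By (8), $\sum_{k\ge0}\varrho(k)\ge c_2\sum_j2^{j/2}w_j=\infty$. So the variance of the Gaussian sum on the right, divided by $T$, tends to infinity. This proves (ii). ∎

### A.5 Proof of Corollary 3.5

Suppose the series converges. Monotonicity gives $\sqrt k\,\beta(k)\le2\sum_{k/2<l\le k}\beta(l)/\sqrt l\to0$. Choose $\tau_\beta$ so that $\beta(k)\le c_0/\sqrt k$ for $k>\tau_\beta$ and $\sum_{k>\tau_\beta}\beta(k)/\sqrt k\le1$. Apply Theorem 3.3 with choice (b) and $\tau=\max\{K,\tau_\beta\}$, noting that $T/I\le2$ when $T\ge2K$.

Suppose the series diverges. It still diverges for $\min\{\beta(k),k^{-1/2}\}$. Theorem 3.4(i), applied to these coefficients, gives a series for which $\sqrt I\,\mathrm{Gap}$ is not bounded in probability. ∎
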